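# Limits of two-stage estimation of the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soni, Dewan and Jain (2012) estimate the quantile density function by smoothing the reciprocals of a kernel density estimate taken at the ordered observations. We ask how far this can be improved if the smoothing step is replaced by an arbitrary rule. For a sample from any density and any non-random bandwidth $h$, the $n$ values given by the Epanechnikov kernel almost surely determine every spacing shorter than $h$. Those given by the Gaussian kernel almost surely determine the sample up to translation. Consequently, for densities that are bounded below on an interval and have Hölder smoothness $s\ge1$, a suitable second stage asymptotically attains the full-sample minimax risk at an interior point, even if $h$ is fixed. The recovery property fails for the triangular kernel. For the rectangular kernel and $h\ge n^{-1/2}$, the best possible risk has order $n^{-s/(2s+1)}+\min(h,1)^s$.

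**Keywords:** *Quantile density function, kernel density estimators, spacings, generic rigidity, minimax risk.*

## 1 Introduction

Many features of a distribution are most easily described on the quantile scale. Let $X$ have distribution function $F$, density $f$ and quantile function $Q$. The quantile density function
$$q(u)=Q'(u)=\frac1{f(Q(u))},\qquad 0<u<1,$$
governs the variance of sample quantiles and the hazard rate at a given quantile (Parzen (1979)). Kernel estimators of $q$ were studied by Falk (1986) and Jones (1992). More recent work includes wavelet estimators (Chesneau et al. (2016)), boundary correction and confidence bands (Franguridi (2022)) and local polynomial estimators (Jacobsen and Neumeyer (2026)).

Let $X_1,\dots,X_n$ be independent with density $f$, with order statistics $X_{(i)}$ and empirical quantile function $Q_n$. For a kernel $K$ and a known non-random bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$ and $f_n(x)=n^{-1}\sum_jK_h(x-X_j)$. Soni et al. (2012) smooth the estimator $1/f_n(Q_n(u))$ of Jones (1992) and obtain
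$$q_n(u)=\int_0^1\frac{K_h(t-u)}{f_n(Q_n(t))}\,dt.\tag{1.1}$$
This is a procedure in two stages. The first stage replaces the data by
$$\mathbf v=\big(f_n(X_{(1)}),\dots,f_n(X_{(n)})\big),\tag{1.2}$$
and the second stage uses nothing else. The whole function $f_n$ determines the sample by deconvolution, but $\mathbf v$ consists of only $n$ heights, without the positions at which they were taken. The information in $\mathbf v$ limits every modification of the second stage, including corrections at the tails.

We consider four kernels:

(i) Epanechnikov: $K(t)=\frac34(1-t^2)_+$;

(ii) triangular: $K(t)=(1-|t|)_+$;

(iii) Gaussian: $K(t)=(2\pi)^{-1/2}e^{-t^2/2}$;

(iv) rectangular: $K(t)=\frac12I(|t|<1)$.

Soni et al. (2012) use the first two and find little difference between the resulting graphs. The other two lie outside their assumptions and are included for comparison. It turns out that the information in $\mathbf v$ depends strongly on the kernel.

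The papers above analyse particular estimators, and to our knowledge the information in (1.2) has not been studied. The closest results are geometric. Connelly (2005) and Gortler et al. (2010) characterise when the edge lengths of a graph determine a generic point configuration. Boutin and Kemper (2004) and Gortler et al. (2019) allow the lengths to be unlabelled. These results use one measurement per edge. Here there is only one measurement per vertex, giving $n$ numbers for $n-1$ unknown spacings, and the graph of interacting pairs is itself unknown. We borrow Connelly's idea of comparing equilibrium stresses. For the rectangular kernel, $\mathbf v$ is equivalent to the degree sequence of a geometric graph. Approximate recovery of positions from such graphs has been studied by Díaz et al. (2020) and Arias-Castro et al. (2021).

Section 2 proves exact recovery for the Epanechnikov and Gaussian kernels, with or without censoring. Section 3 gives examples and shows that recovery fails for the triangular kernel. Section 4 derives the minimax risks and a lower bound for stable second stages.

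## 2 Recovery of the sample from the first stage

To cover censored data we allow known positive rational weights $p_1,\dots,p_n$, where $n\ge2$. Put $c_{ij}=p_ip_j$ and
$$V_i(x)=\sum_{j=1}^np_jK(x_i-x_j),\qquad x\in\mathbb R^n.$$
If $p_j=1/n$ and $x_i=X_{(i)}/h$, then $V(x)=h\mathbf v$.

For $x_1<\dots<x_n$, let $d(x)$ be the vector of truncated spacings $\min(x_{i+1}-x_i,1)$. If $K$ vanishes outside $(-1,1)$, then $V(x)$ is a function of $d(x)$. So $d(x)$ is the most that can be recovered.

The *graph* of $x$ has an edge $i\sim j$ when $0<|x_i-x_j|<1$. Let $r(i)$ be the largest $j$ with $x_j<x_i+1$. The function $r$ is nondecreasing, and the right neighbours of $i$ are $i+1,\dots,r(i)$. The components are intervals of indices, within which consecutive indices are adjacent.

Call $x$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $x$ is generic. The first theorem shows that the Epanechnikov kernel retains all of $d(x)$.

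**Theorem 2.1.** *Let $K$ be the Epanechnikov kernel. Let $x$ and $y$ be increasing vectors, each of them generic. If $V(x)=V(y)$, then $d(x)=d(y)$.*

*Proof.* Keep the graph of $x$ fixed, and let $\kappa$ be its number of components. For arbitrary $z,\lambda\in\mathbb R^n$ define
$$A_i=\sum_{j\sim i}c_{ij},\qquad P_i(z)=\sum_{j\sim i}c_{ij}(z_i-z_j)^2,$$
$$(\Omega(\lambda)z)_i=\sum_{j\sim i}c_{ij}(\lambda_i+\lambda_j)(z_i-z_j).$$
Let $J(z)$ be the Jacobian matrix of $P$. Since $P$ is quadratic and $\lambda\cdot P(z)=z^\top\Omega(\lambda)z$,
$$J(z)z=2P(z),\qquad J(z)^\top\lambda=2\Omega(\lambda)z.\tag{2.1}$$
Primes denote the same objects for the graph of $y$. As $\frac43p_iV_i(x)-p_i^2=A_i-P_i(x)$, the hypothesis reads
$$A-P(x)=A'-P'(y).\tag{2.2}$$

*Step 1: sign vectors.* The matrix $J(z)$ annihilates vectors that are constant on components, so its rank is at most $n-\kappa$. Call $\sigma\in\{-1,1\}^n$ *admissible* if the edges with $\sigma_i\ne\sigma_j$ connect each component. We have
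$$(J(\sigma)\xi)_i=4\sigma_i\sum_{j\sim i,\ \sigma_j\ne\sigma_i}c_{ij}(\xi_i-\xi_j).$$
Up to the row factors $4\sigma_i$, this is a graph Laplacian with positive weights. Hence, for admissible $\sigma$,
$$\operatorname{rank}J(\sigma)=n-\kappa,\qquad\sigma^\top J(\sigma)=0.\tag{2.3}$$
The alternating vector $\alpha_i=(-1)^i$ is admissible. The minors of $J(z)$ are polynomials over $\mathbb Q$, so $J(x)$ also has rank $n-\kappa$.

*Step 2: the ranges agree.* In characteristic zero, the derivation $\partial/\partial x_k$ of $\mathbb Q(x)$ extends to a derivation $\delta$ of $\mathbb Q(x,y)$. Applying $\delta$ to (2.2) shows that the $k$th column of $J(x)$ equals $J'(y)\,\delta y$. Together with the symmetric argument, this gives
$$\operatorname{range}J(x)=\operatorname{range}J'(y).\tag{2.4}$$
By (2.1) and (2.2), the rational vector $\Delta=A-A'=P(x)-P'(y)$ lies in this common range.

*Step 3: the graphs agree.* All minors of order $n-\kappa+1$ of the augmented matrix $[J(z)\mid\Delta]$ vanish at $z=x$, and hence identically. By (2.3), $\Delta\cdot\sigma=0$ for every $\sigma$ admissible for the graph of $x$. The same holds for the graph of $y$.

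Suppose $r\ne r'$, and let $i$ be the first index with $r(i)\ne r'(i)$. The graphs share all edges whose smaller endpoint is below $i$, and the two sets of right neighbours of $i$ are strictly nested. Thus $\Delta_j=0$ for $j<i$ and $\Delta_i\ne0$. By symmetry we may assume $r(i)\ne i+1$.

Let $\sigma$ be $\alpha$ with its first $i$ signs reversed. If $r(i)=i$, no edge leaves $\{1,\dots,i\}$, so $\sigma$ is admissible. If $r(i)\ge i+2$, the edge $\{i,i+2\}$ replaces $\{i,i+1\}$ as a connecting edge, and again $\sigma$ is admissible. Then
$$0=\Delta\cdot(\alpha-\sigma)=2\alpha_i\Delta_i,$$
a contradiction. So the graphs coincide, and $P(x)=P(y)$.

*Step 4: a stress of maximal rank.* Let $\mathcal I=\{i:i\sim i+2\}$. The matrix $\Omega(\alpha)$ is the direct sum of a Laplacian on the even indices and a negative Laplacian on the odd indices. The edges $\{i,i+2\}$, $i\in\mathcal I$, form a spanning forest of these two induced graphs. Hence $\Omega(\alpha)$ has rank $|\mathcal I|$.

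Since $J(z)$ has its maximal rank at $\alpha$, Cramer's rule gives a vector $\lambda(z)$ of rational functions over $\mathbb Q$ with $J(z)^\top\lambda(z)=0$ and $\lambda(\alpha)=\alpha$. By genericity, $\lambda=\lambda(x)$ is defined and
$$\Omega(\lambda)x=0,\qquad\operatorname{rank}\Omega(\lambda)\ge|\mathcal I|.\tag{2.5}$$

For $z\in\mathbb R^n$ write $t_k(z)=(z_{k+1}-z_k)/(x_{k+1}-x_k)$. The space
$$\mathcal Z=\{z:t_k(z)=t_{k+1}(z)\text{ for all }k\in\mathcal I\}$$
has dimension $n-|\mathcal I|$. If $i\sim j$ and $i<j$, then $i,\dots,j-2$ belong to $\mathcal I$. Therefore
$$z_j-z_i=t_k(z)(x_j-x_i)\quad\text{for }z\in\mathcal Z,\ i\sim j,\ i\le k<j.\tag{2.6}$$
For $k<n$, the sum of the first $k$ coordinates of $\Omega(\lambda)z$ is
$$\sum_{i\le k<j,\ i\sim j}c_{ij}(\lambda_i+\lambda_j)(z_i-z_j).$$
For $z\in\mathcal Z$ this is $t_k(z)$ times the corresponding sum for $x$, which is zero. The sum of all $n$ coordinates is always zero. So $\mathcal Z\subset\ker\Omega(\lambda)$, and (2.5) forces equality. By (2.4) and (2.1), $\Omega(\lambda)y=0$. Hence $y\in\mathcal Z$.

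*Step 5: the scales agree.* We show by induction on $k$ that $t_k(y)=1$ whenever $k\sim k+1$. By the induction hypothesis, the edges from $k$ to the left have the same lengths in $x$ and $y$. Then (2.6) gives
$$0=P_k(y)-P_k(x)=\big(t_k(y)^2-1\big)\sum_{j>k,\ j\sim k}c_{kj}(x_j-x_k)^2.$$
As $t_k(y)>0$, it equals 1. If $k\not\sim k+1$, both truncated spacings equal 1. □

For the Gaussian kernel we need the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $g_1,\dots,g_m$ be real-analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ over $\mathbb R$ is at least $m$ plus the generic rank of the Jacobian matrix of $(g_1,\dots,g_m)$.*

The next theorem does not require the points to be ordered.

**Theorem 2.2.** *Let $K$ be the Gaussian kernel. For almost every $x\in\mathbb R^n$, each $y\in\mathbb R^n$ with $V(y)=V(x)$ is a translate of $x$ or of $-x$. With equal weights, even the unordered list of values determines almost every point set up to translation and reflection.*

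*Proof.* The second statement follows from the first by relabelling $y$. The case $n=2$ is immediate, so let $n\ge3$. Rescale so that $K(t)=e^{-t^2}$, and normalise $x_n=y_n=0$.

For each of the $N=\binom n2$ pairs $e=\{i,j\}$, put $a_e=(x_i-x_j)^2$ and $w_e=c_{ij}\exp(-a_e)$. Define $a'_e,w'_e$ likewise from $y$. The equation $V(x)=V(y)$ becomes
$$\sum_{e\ni i}w_e=\sum_{e\ni i}w'_e,\qquad i=1,\dots,n.\tag{2.7}$$
Let $J(x,w)$ be the $n\times(n-1)$ matrix with rows $\sum_{e\ni i}w_e\nabla a_e(x)$, regarded as a polynomial in $x$ and $w$. The Laplacian computation of Step 1 above shows that, for every nonconstant sign vector $\sigma$ and every $w$ with positive entries,
$$\operatorname{range}J(\sigma-\sigma_n\mathbf 1,w)=\sigma^\perp.\tag{2.8}$$
By analyticity, the Jacobian of $V$ has rank $n-1$ on a dense open set.

Suppose the theorem fails. The solutions $(x,y)$ of (2.7) with $y\ne\pm x$ form a countable union of analytic manifolds. By Sard's theorem, the projection of one of them to $x$ is somewhere a submersion. So there is an analytic solution $y=y(x)\ne\pm x$ on a ball. By the chain rule, $y$ is a diffeomorphism on a smaller ball. We regard all quantities as functions on that ball.

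The $a_e$ form a basis of the quadratic forms in $n-1$ variables. Hence they are linearly independent modulo constants, and so are the $a'_e$. Ax's theorem applied to the $-a_e$ shows that
$$x_1,\dots,x_{n-1}\text{ and the }w_e\text{ are algebraically independent over }\mathbb R.\tag{2.9}$$

Let $\mathbb L=\mathbb R(x,y,w,w')$. Let $\mathcal R\subset\mathbb L^{2N}$ be the span of the rational vectors $(\beta,\beta')$ for which $\beta\cdot a+\beta'\cdot a'$ is constant, and let $\rho=\dim\mathcal R$. Ax's theorem applied to a maximal independent subfamily of the $-a_e,-a'_e$ gives
$$\operatorname{trdeg}\mathbb L\ge2N-\rho+n-1.\tag{2.10}$$

We next bound this degree from above. Write $\lambda_e=\lambda_i+\lambda_j$ and define $\mathbb L$-linear maps
$$\Gamma(\beta,\beta')=\Big(\sum_e\beta_e\nabla a_e(x),\ \sum_e\beta'_e\nabla a_e(y)\Big),\qquad\Theta\lambda=\big((\lambda_ew_e)_e,\ (-\lambda_ew'_e)_e\big).$$
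The map $\Theta:\mathbb L^n\to\mathbb L^{2N}$ is injective because $n\ge3$.

The derivations $\delta$ of $\mathbb L$ over $\mathbb R$ form a vector space of dimension $\operatorname{trdeg}\mathbb L$. Each is determined by the two vectors $(\delta x,\delta y)$ and $(\delta w_e/w_e,\delta w'_e/w'_e)_e$. The first is orthogonal to $\Gamma(\mathcal R)$. The second is orthogonal to $\mathcal R$, since an integer relation makes the corresponding monomial in $w,w'$ constant. By (2.7), the second is also orthogonal to the range of $\Theta$. With $\mathcal S=\mathcal R\cap\operatorname{range}\Theta$, we get
$$\operatorname{trdeg}\mathbb L\le\big(2n-2-\dim\Gamma(\mathcal R)\big)+\big(2N-\rho-n+\dim\mathcal S\big).$$
Comparison with (2.10) yields $\dim\mathcal S>\dim\Gamma(\mathcal R)$. Thus some $\lambda\ne0$ satisfies $\Theta\lambda\in\mathcal R$ and $\Gamma\Theta\lambda=0$. In particular $\lambda^\top J(x,w)=0$.

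We claim that the projection of $\mathcal R$ to its first $N$ coordinates is onto. Otherwise some nonzero rational vector $\gamma$ annihilates this projection, and $\sum_e\gamma_e\lambda_ew_e=0$. Put $g_i(w)=\sum_{e\ni i}\gamma_ew_e$. Then $\lambda\cdot g(w)=0$, so $\det[J(x,w)\mid g(w)]=0$. By (2.9) this is a polynomial identity. Now (2.8) gives
$$\sum_{e=\{i,j\}}\gamma_ew_e(\sigma_i+\sigma_j)=0$$
for all positive $w$ and all nonconstant $\sigma$. Taking $\sigma=1$ exactly on the pair $e$ gives $\gamma_e=0$. This holds for every $e$, which proves the claim.

So every $a_e$ is a linear combination of the $a'_{e'}$ plus a constant. Both families have $N$ independent members, so conversely every $a'_e$ is a polynomial in $x$. Exponentials of polynomials that are distinct modulo constants are linearly independent. By (2.7), each $w'_e$ with $e\ni i$ therefore equals some $w_{e'}$ with $e'\ni i$. Using both endpoints of $e$ gives $w'_e=w_e$. All pairwise distances in $x$ and $y$ agree, so $y=\pm x$, a contradiction. □

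The statistical form of these results is as follows.

**Corollary 2.3.** *Fix $n\ge2$ and $h>0$. For the Epanechnikov kernel there is a Borel map, not depending on $f$, which almost surely sends $\mathbf v$ to $(\min(X_{(i+1)}-X_{(i)},h))_{i<n}$. For the Gaussian kernel there is such a map which returns all the spacings.*

*Proof.* The ordered sample divided by $h$ has a density, so it almost surely avoids the exceptional null sets. An injective Borel map on a Borel set has a Borel inverse. □

For censored data, take $f_n$ to be the kernel estimator weighted by the Kaplan–Meier jumps. These weights are rational, take finitely many values, and are already available to the second stage of Soni et al. (2012). If the observed times have a joint density, the same proof recovers the corresponding spacings between the observations of positive weight.

## 3 Examples of recovery and of loss

The inverse in Theorem 2.1 is explicit when the weights are equal and the range of $x$ is below 1. With $S=\sum_j(x_j-\bar x)^2$,
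$$\tfrac43nV_i=n-n(x_i-\bar x)^2-S,\qquad\tfrac43n\sum_iV_i=n^2-2nS.$$
These equations give every $|x_i-\bar x|$. The signs are then fixed by the ordering and by $\sum_i(x_i-\bar x)=0$.

The triangular kernel behaves differently. Take seven points with spacings
$$(0.4,\dots,0.4)+t\,(1,-2,3,-3,2,-1),\qquad|t|<0.1.$$
The graph is constant in this range, so $V$ is affine in $t$. Table 3.1 compares $t=0$ with $t=0.05$ and shows that $V$ does not depend on $t$.

**Table 3.1** Values of $\sum_jK(x_i-x_j)/K(0)$ for $t=0$ (and for $t=0.05$)

| $x_i$ | Triangular | Epanechnikov |
|---|---|---|
| 0 (0) | 1.8 (1.8) | 2.20 (2.235) |
| 0.4 (0.45) | 2.4 (2.4) | 3.04 (2.985) |
| 0.8 (0.75) | 2.6 (2.6) | 3.40 (3.405) |
| 1.2 (1.30) | 2.6 (2.6) | 3.40 (3.350) |
| 1.6 (1.55) | 2.6 (2.6) | 3.40 (3.325) |
| 2.0 (2.05) | 2.4 (2.4) | 3.04 (3.065) |
| 2.4 (2.40) | 1.8 (1.8) | 2.20 (2.155) |

The same direction is invisible at all nearby configurations, so the failure occurs on an open set. The next theorem shows that failure is typical when $f$ has an interior mode. This covers the generalised lambda example of Soni et al. (2012).

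**Theorem 3.1.** *Let $K$ be triangular. Suppose $f$ is continuous and positive near $[a,b]$, and $f(t^*)>\max(f(a),f(b))$ for some $t^*\in(a,b)$. Let $h\to0$ and $nh/\log n\to\infty$. For each fixed $k$, with probability tending to one, the observed vector of truncated spacings lies in a $k$-dimensional convex set on which $\mathbf v$ is constant.*

*Proof.* The right derivative of $nh^2f_n$ is
$$Z(t)=\#\{j:t<X_j\le t+h\}-\#\{j:t-h<X_j\le t\}.$$
It jumps by $-2$ at each $X_j$ and by $+1$ at each $X_j\pm h$. Almost surely these $3n$ points are distinct. Their order is then unchanged by small perturbations of the sample, and $\mathbf v$ is locally affine in the spacings.

Call a gap between observations *flat* if two successive jumps, at its endpoints, take $Z$ from 2 to 0 to $-2$. The two corresponding entries of $\mathbf v$ are equal and remain equal under small perturbations.

A component of the graph with $\nu$ points contributes $\nu$ entries, which depend only on its $\nu-1$ spacings. If it has $k+1$ flat gaps, these entries lie in a subspace of dimension $\nu-k-1$. The affine map is then constant in $k$ independent directions. So it suffices to find $k+1$ flat gaps in an interval shorter than $h$.

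With probability tending to one, $f_n(t^*)>\max(f_n(a),f_n(b))$. Then $Z$ passes from a positive to a negative value in $[a,b]$, and so visits $\{0,-1\}$. Cover $[a,b]$ by the intervals $I_j=[t_j,t_j+h/2)$, where $t_j=a+jh/2$, and split the indices into six residue classes modulo 6.

Fix a class and explore its intervals from left to right. On reaching $I_j$, reveal the observations up to $t_j-h$ and the counts in $(t_j-h,t_j]$ and $(t_j,t_j+h]$. This includes everything revealed earlier. Then let $t$ run through $I_j$, revealing any observation at $t-h$, $t$ or $t+h$. Stop at the first time $\tau$ with $Z(\tau)\in\{0,-1\}$.

Suppose we stop in $I_j$. Given the revealed information, the counts in
$$(\tau-h,t_j],\qquad(\tau,t_j+h],\qquad(\tau+h,\infty)$$
are known. The observations in these intervals are independent, with law $F$ restricted to the respective interval. Each interval has probability at least a constant times $h$. By Bernstein's inequality and a grid argument, the counts in all such intervals are uniformly $1+o_P(1)$ times their means.

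Outside an event of vanishing probability, the three streams of jumps after $\tau$, with time multiplied by $nf(\tau)$, therefore converge conditionally in law to independent unit Poisson processes. For fixed $M$, the next $M$ jumps occur within distance $O_P(1/n)=o_P(h)$. Their sizes are asymptotically independent, equal to $+1$ with probability $2/3$ and to $-2$ with probability $1/3$.

This random walk is centred and irreducible on $\mathbb Z$, hence recurrent. It makes the passage $2\to0\to-2$ infinitely often. Given $\varepsilon>0$, choose $M$ so that, from either starting point, $k+1$ passages occur within $M$ steps with probability at least $1-\varepsilon$. Summing over the six classes, the probability of failure is at most $6\varepsilon+o(1)$. □

## 4 Minimax results

Fix $s\ge1$, $L>0$ and $u\in(0,1)$. Let $\mathcal F$ consist of the densities whose support is a compact interval on which $\|\log f\|_{C^s}\le L$. This norm bounds the function, its derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the last of these. In particular $e^{-L}\le f\le e^L$ on the support. Put
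$$R_n=\inf_T\sup_{f\in\mathcal F}E_f|T-q(u)|,$$
where $T$ ranges over all estimators. Let $R_n(K,h)$ be the same infimum over Borel functions of $\mathbf v$. Below, constants depend only on $s$, $L$, $u$ and $K$.

The following theorem gives the limit of improvement for three of the kernels.

**Theorem 4.1.**

(i) *For the Gaussian kernel, $R_n(K,h)=R_n$ for all $n\ge2$ and $h>0$.*

(ii) *For the Epanechnikov kernel, all $n\ge2$ and all $h>0$,*
$$R_n\le R_n(K,h)\le R_n+n\exp\{L-(n-1)he^{-L}\}.$$
*In particular $R_n(K,h)/R_n\to1$ whenever $nh/\log n\to\infty$.*

(iii) *For the rectangular kernel, for large $n$ and uniformly in $h\ge n^{-1/2}$,*
$$R_n(K,h)\asymp n^{-s/(2s+1)}+\min(h,1)^s.$$

*Proof.* Put $h_*=n^{-1/(2s+1)}$. We first recall the classical bound $R_n\ge ch_*^s$. Let $\phi$ be smooth, even and compactly supported, with integral zero and $\phi(0)=1$. On $[0,1]$ compare $f_0=1$ with $f_1(x)=1+c_0h_*^s\phi((x-u)/h_*)$. For small $c_0$ and large $n$, both lie in $\mathcal F$ and both have $Q(u)=u$. Their values of $q(u)$ differ by at least $c_0h_*^s/2$, while $n\chi^2(f_1,f_0)=O(c_0^2)$. Le Cam's two-point inequality gives the bound.

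*Parts (i) and (ii).* Any estimator $T$ may be taken to be a function of the ordered sample with values in $[e^{-L},e^L]$. The average
$$T_B=\frac1{2B}\int_{-B}^BT\big((X_{(i)}-X_{(1)}+t)_i\big)\,dt$$
is a function of the spacings. To compute its risk we may translate $f$ so that $0\le X_{(1)}\le e^L$. Then $T_B$ differs by at most $e^{2L}/B$ from the average of $T((X_{(i)}+t)_i)$ over the same range of $t$. Both $\mathcal F$ and $q$ are translation invariant. So the maximal risk of $T_B$ exceeds that of $T$ by at most $e^{2L}/B$, and functions of the spacings attain the infimum $R_n$.

Corollary 2.3 now gives (i). For the Epanechnikov kernel it lets us reproduce $T_B$ unless some spacing is at least $h$. That event has probability at most $n\exp\{-(n-1)he^{-L}\}$, which gives (ii).

*Lower bound in (iii).* We use the familiar fact that an increasing map commuting with translation by $h$ preserves the relation $|x-y|<h$. Let
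$$\psi(x)=x+\frac{\varepsilon h}{2\pi}\sin\frac{2\pi(x-u)}h,\qquad\varepsilon=c_0\min(h,1)^s.$$
For small $c_0$, the density $f_1=\psi'$ on $\psi^{-1}([0,1])$ lies in $\mathcal F$. If the $X_i$ have density $f_1$, then the $\psi(X_i)$ are uniform. Since $\psi(x+h)=\psi(x)+h$, the two samples give the same $\mathbf v$. Their values of $q(u)$ are $1/(1+\varepsilon)$ and 1. Hence $R_n(K,h)\ge\varepsilon/4$. Also $R_n(K,h)\ge R_n\ge ch_*^s$.

*Upper bound in (iii).* The vector $\mathbf v$ gives the degrees in the graph of $(X_{(i)}/h)_i$. These determine $r$ recursively, because
$$\deg(i)=\#\{j<i:r(j)\ge i\}+r(i)-i.$$
We measure distance by counting steps of $r$. Put $\ell=\lceil s\rceil$, $M=\lceil h_*/h\rceil$ and $H=Mh$, so that $h_*\le H\le h_*+h$. If $(\ell+1)H>(1-u)e^{-L}$, then for large $n$ the bandwidth is bounded below, and a constant estimator suffices. Assume the opposite inequality, which gives $Q(u)+(\ell+1)H\le Q(1)$.

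Let $i_0=\lceil nu\rceil$, and obtain $i_k$ by applying $r$ to $i_0$ exactly $kM$ times. Choose $\gamma_0,\dots,\gamma_\ell$ with $\sum_k\gamma_kk^j=I(j=1)$ for $0\le j\le\ell$. With $F_n$ the empirical distribution function, define
$$\hat f=\frac1{nH}\sum_{k=0}^\ell\gamma_ki_k=\frac1H\sum_{k=0}^\ell\gamma_kF_n(X_{(i_k)}).$$

Let $\eta$ be the length of the longest subinterval of the support free of observations. With probability at least $1-2/n$,
$$\eta\le C\log n/n,\qquad|X_{(i_0)}-Q(u)|\le C\sqrt{\log n/n}\le H.$$
On this event each application of $r$ advances by between $h-\eta$ and $h$. Thus $|X_{(i_k)}-X_{(i_0)}-kH|\le kM\eta$. Taylor's theorem gives
$$\frac1H\sum_k\gamma_kF(X_{(i_k)})=f(Q(u))+O\Big(H^s+\frac{\log n}{nh}+\sqrt{\frac{\log n}n}\Big).$$

Since $\sum_k\gamma_k=0$, the remaining error is at most $C/H$ times the oscillation of $F_n-F$ on $[Q(u)-H,\,Q(u)+(\ell+1)H]$. That oscillation has expectation at most $C\sqrt{H/n}$. This follows by conditioning on the count in the interval and applying the Dvoretzky–Kiefer–Wolfowitz inequality.

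Truncate $\hat f$ to $[e^{-L},e^L]$ and take its reciprocal. As $h\ge n^{-1/2}$, the risk is at most
$$C\big(H^s+(nH)^{-1/2}+n^{-1/2}\log n\big)\le C'(h^s+h_*^s).\qquad\square$$

Call a second stage $T$ *$\Lambda$-stable* if
$$|T(\mathbf v)-T(\mathbf v')|\le\Lambda\max_i|1/v_i-1/v'_i|.$$
The estimator (1.1) is 1-stable. Any fixed linear smoother of Jones's estimator is stable, with $\Lambda$ equal to the sum of its absolute weights. This includes reflection, boundary kernels and local polynomial fits applied at the second stage. The last theorem shows that such rules cannot remove the effect of a large first-stage bandwidth.

**Theorem 4.2.** *Let $K$ be the Epanechnikov or the triangular kernel. There is $c>0$ such that, for large $n$ and $n^{-1/2}\le h\le c$, every $\Lambda$-stable $T$ with*
$$\Lambda\le c\min\big(h^{-1},\sqrt{nh/\log n}\big)$$
*satisfies $\sup_{f\in\mathcal F}E_f|T(\mathbf v)-q(u)|\ge ch^s$.*

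*Proof.* As is usual in deconvolution, we perturb at a zero $\omega>0$ of the Fourier transform of $K$. One may take $2\pi$ for the triangular kernel, and a positive root of $\tan\omega=\omega$ for the Epanechnikov kernel. Let $\chi$ be smooth and supported in a compact subinterval of $(0,1)$, with $\chi(u)=1$. On $[0,1]$ put
$$F_1(x)=x+\frac{\varepsilon h}\omega\chi(x)\sin\frac{\omega(x-u)}h,\qquad\varepsilon=c_0h^s.$$
For small $c_0$ its density $f_1$ lies in $\mathcal F$, and its quantile density at $u$ is $1/(1+\varepsilon)$.

Let $U_1,\dots,U_n$ be independent with the uniform density $f_0$, and put $X_i=F_1^{-1}(U_i)$. The two samples have the same ordering, and $|X_i-U_i|\le C\varepsilon h$. Since $K$ is Lipschitz, the difference
$$K_h(X_i-X_j)-K_h(U_i-U_j)$$
is bounded by $C\varepsilon/h$, and it vanishes unless $|U_i-U_j|\le2h$.

For $j\ne i$, its conditional mean given $U_i$ is $(K_h*f_1)(X_i)-(K_h*f_0)(U_i)$. By the choice of $\omega$, we have $\|K_h*(f_1-f_0)\|_\infty\le C\varepsilon h$. For small $h$, either $X_i=U_i$ or $K_h*f_0$ equals 1 at both points. So the conditional mean is $O(\varepsilon h)$.

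Let $\mathbf v$ and $\mathbf v'$ be the first stages of the two samples. Note that $K_h*f_0\ge1/2$ on $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1/2$ all entries of both vectors are at least $1/4$ and
$$\max_i|v_i-v'_i|\le C\varepsilon\Big(h+\sqrt{\frac{\log n}{nh}}\Big).$$
For small $c$, on this event $|T(\mathbf v)-T(\mathbf v')|\le\varepsilon/4$. The two targets differ by at least $\varepsilon/2$. So the two risks add up to at least $\varepsilon/8$. □

From these results we conclude that, over $\mathcal F$,

(i) with the Epanechnikov or the Gaussian kernel, changing only the second stage of (1.1) asymptotically attains the full-sample minimax risk, including its constant, at every fixed bandwidth;

(ii) with the rectangular kernel, no second stage is uniformly consistent at a fixed bandwidth;

(iii) with the rectangular kernel and $h\ge n^{-1/2}$, the full-sample rate is attainable exactly when $h=O(n^{-1/(2s+1)})$;

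(iv) with either kernel of Soni et al. (2012), if $h\to0$ and $hn^{1/(2s+1)}\to\infty$, no second stage with bounded $\Lambda$ attains the full-sample rate.

## 5 Conclusions

The first stage of the estimator of Soni et al. (2012) appears to discard the positions of the observations. With the Epanechnikov kernel it almost surely discards only the location of the sample and the lengths of gaps exceeding the bandwidth. When no such gaps occur, every estimator based on the spacings, including any tail correction of that kind, is a function of the first stage. The triangular kernel typically loses further information when the density has an interior mode and the bandwidth shrinks as in Theorem 3.1. The rectangular kernel imposes an error of order $\min(h,1)^s$ that no second stage can remove.

The recovery theorems assume exact values and a non-random bandwidth, and they do not supply an efficient algorithm. Theorem 4.2 shows that, for the Epanechnikov kernel, some amplification of errors is unavoidable. Two questions remain open. We have not determined whether the loss in Theorem 3.1 changes the minimax rate for unrestricted second stages. We also do not know whether Theorem 2.1 extends to polynomial kernels of higher degree, such as the biweight.

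## References

Arias-Castro, E., Channarond, A., Pelletier, B. and Verzelen, N., 2021. On the estimation of latent distances using graph distances. Electronic Journal of Statistics, **15**, 722-747.

Ax, J., 1971. On Schanuel's conjectures. Annals of Mathematics, **93**, 252-268.

Boutin, M. and Kemper, G., 2004. On reconstructing n-point configurations from the distribution of distances or areas. Advances in Applied Mathematics, **32**, 709-735.

Chesneau, C., Dewan, I. and Doosti, H., 2016. Nonparametric estimation of a quantile density function by wavelet methods. Computational Statistics and Data Analysis, **94**, 161-174.

Connelly, R., 2005. Generic global rigidity. Discrete and Computational Geometry, **33**, 549-563.

Díaz, J., McDiarmid, C. and Mitsche, D., 2020. Learning random points from geometric graphs or orderings. Random Structures and Algorithms, **57**, 339-370.

Falk, M., 1986. On the estimation of the quantile density function. Statistics and Probability Letters, **4**, 69-73.

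Franguridi, G., 2022. Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

Gortler, S.J., Healy, A.D. and Thurston, D.P., 2010. Characterizing generic global rigidity. American Journal of Mathematics, **132**, 897-939.

Gortler, S.J., Theran, L. and Thurston, D.P., 2019. Generic unlabeled global rigidity. Forum of Mathematics, Sigma, **7**, e21.

Jacobsen, N. and Neumeyer, N., 2026. Local polynomial estimation of quantile density functions. arXiv:2607.16016.

Jones, M.C., 1992. Estimating densities, quantiles, quantile densities and density quantiles. Annals of the Institute of Statistical Mathematics, **44**, 721-727.

Parzen, E., 1979. Nonparametric statistical data modeling. Journal of the American Statistical Association, **74**, 105-121.

Soni, P., Dewan, I. and Jain, K., 2012. Nonparametric estimation of quantile density function. Technical report isid/ms/2012/11, Indian Statistical Institute, Delhi Centre.
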